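# Defense Against Smart Invaders in Three Dimensions: Asymptotic Critical Speeds and a Tiling Criterion for Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a swarm must fly to keep smart invaders out of a region of space. The invaders have bounded speed and know the entire patrol. The defenders carry identical convex sensors, flat or solid. In the limit of fast defenders and small total sensor cross-section, we determine the critical speed for every smooth or convex region. In the same limit we find the maximal radius to which a protected ball can be expanded, and the least time needed to reach any smaller radius. The results are optimal over all protocols and uniform in the number of defenders. The sensor's shape enters through one geometric constant, its effective cross-section. In the plane, the elementary bound obtained by counting swept area is nearly attained. We prove that in space a flat convex sensor asymptotically attains the corresponding volume bound if and only if it tiles the plane. Spherical sensors miss the bound by a constant factor, whose exact value remains open.

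## I. Introduction

This paper determines, to leading order, the best guaranteed defense that a swarm of fast flying agents can provide. A region of space must be kept free of an unknown number of invaders. They move at speed at most $V_T$, may maneuver freely, and know the defenders' plan. There are $n$ defenders of speed at most $V_s$, and an invader is eliminated when a sensor touches it. In the *defense task* the swarm holds a given region. In the *maximal expansion task* it enlarges the protected region as far and as quickly as possible.

Francos and Bruckstein [1] posed both tasks for a planar disk of radius $R_0$ and line sensors of length $2r$. Their benchmark is the speed $\pi R_0V_T/(nr)$, at which sensors sweep area as fast as invaders reclaim it. Their spiral protocol comes close to this speed. They mention flying agents as an application, but their analysis is planar.

In space a line sensor sweeps no volume. Sensors must have a two-dimensional cross-section, and the tubes they sweep need not fit together. We show that this obstruction affects the leading term of the critical speed, and that no protocol can remove it.

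### A. Overview of Related Research

Barrier patrols and sweep-rate estimates go back to Koopman [2]. McGee and Hedrick [3] and Washburn [4] constructed planar barriers against intruders who know the patrol. Francos and Bruckstein developed pincer sweeps for line sensors [1], [5] and fan-shaped sensors [6]. Boergens [7] found the optimal corridor width for one guard over a range of speeds, and showed that the area bound is asymptotically attained against slow intruders. All of these works are planar.

Isoperimetric counting gives lower bounds for clearing grids [8]. Bressan, Chiri and Salehi [9] study a continuum model in which a spreading set is pushed back with a prescribed total effort. Covering a static region by a moving shape is the lawn mowing problem [10].

### B. Contributions

The results concern identical convex sensors in obstacle-free space, in the limit $V_s/V_T\to\infty$ specified in Section II.

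- We prove a bound on the cleaning rate of every protocol in terms of an effective cross-section $\sigma$ of the sensor (Theorem 1).
- We give a protocol that attains it for any number of defenders. This determines:
  - the asymptotic critical speed of every smooth or convex region (Theorem 2);
  - the limiting maximal radius and optimal expansion time for a ball (Theorem 3).
- We prove that, for a flat sensor, $\sigma$ equals the sensor's area exactly when the sensor tiles the plane (Theorem 4).
- We prove that spherical sensors lose a constant factor (Theorem 5).
- We identify the loss exactly for flat sensors that keep a common fixed attitude (Theorem 6). For disks it is $2\pi/\sqrt{27}$.

### C. Paper Organization

Section II defines the model and the effective cross-section. Section III proves the universal bound. Section IV presents the matching protocol for both tasks. Section V compares sensor shapes, and Section VI concludes. Two technical lemmas are proved in the appendices.

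## II. Sweep-Based Defense in Space

Let $S\subset\mathbb R^3$ be a compact convex set of dimension two (*flat*) or three (*solid*), with the origin in its relative interior. Each defender carries a copy of $rS$, and its *position* is the image of the origin. Sensors move rigidly, and every point of a sensor has speed at most $V_s$. For a spherical sensor this amounts to bounding the speed of its center. Defenders may start anywhere, and collisions are ignored. We write $|E|$ for the volume of $E$.

At time $0$ the invaders may be anywhere outside a compact set $K_0$. The *protected region* $\Omega(t)$ consists of the points that no undetected invader can occupy at time $t$. A set $K$ is *defendable* if some $K_0$ and some protocol give $K\subset\Omega(t)$ for all $t\ge0$. We allow $K_0$ to be larger than $K$ so that invaders need not start on its boundary. The *critical speed* $V_c(K)$ is the infimum of the speeds at which $K$ is defendable.

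By a *region* we mean a convex body, or the closure of a bounded open set with smooth boundary. Its *enclosing area* is
$$A(K)=\inf\{\operatorname{area}(\partial U):\ U\supset K\text{ is bounded and open, with smooth boundary}\}.$$
For convex $K$ this is the surface area.

Let $Q_L=[-L/2,L/2]^3$. A *unit-speed motion* of $S$ is a rigid motion in which no point of $S$ moves faster than $1$. Let $\tau(L)$ be the infimum of the durations of unit-speed motions in which $S$ touches every point of $Q_L$.

**Lemma 1.** *The limit*
$$\sigma=\sigma(S)=\lim_{L\to\infty}\frac{L^3}{\tau(L)}$$
*exists and is positive and finite.*

*Proof.* Parallel lanes give $\tau(L)=O(L^3)$. Only a bounded volume is swept in unit time, so $\tau(L)$ is at least a constant times $L^3$ for large $L$. Sweeping $k^3$ adjacent cubes in succession gives
$$\tau(kL)\le k^3\bigl(\tau(L)+C(L+1)\bigr).$$
Since $\tau$ is monotone, $\limsup_{L'\to\infty}\tau(L')/L'^3\le(\tau(L)+C(L+1))/L^3$ for every $L$. Now take the lower limit in $L$. ∎

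We call $\sigma$ the *effective cross-section*, and
$$M=n\sigma r^2V_s \tag{1}$$
the *cleaning rate*. The *fast limit* is $nr^2\to0$ with $S$, $V_T$, $M$ and the regions fixed. Thus $r\to0$ and $V_s\to\infty$, while $n$ may stay bounded or grow. In proofs we take $V_T=1$ and write $v=V_s$.

### A. Comparison to Related Research

The bound in [1] credits a sensor with everything it sweeps. Our bound credits it only with cubes that it sweeps completely within a short time, because invaders who survive an incomplete sweep refill the cube.

The balance law (3) below is the radial, three-dimensional form of the effort constraint in [9]. There such a constraint defines the model. Here it is derived from the motion of individual sensors, together with its constant. The isoperimetric step follows the idea of [8], and Lemma 1 is the subadditivity argument familiar from tour-length problems [11]. The layering of prism tilings used in Theorem 4 is elementary and may be known.

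## III. A Universal Bound on Cleaning Rate

**Theorem 1.** *The following hold in the fast limit.*

*(a) If $K$ is a region and*
$$M<V_TA(K), \tag{2}$$
*then $K$ is not defendable once $nr^2$ is small enough.*

*(b) Let $|K_0|=\frac43\pi R_0^3>0$, and let $R(t)$ solve*
$$\dot R=\frac{M}{4\pi R^2}-V_T,\qquad R(0)=R_0. \tag{3}$$
*For every fixed $t>0$ and every choice of protocols, $\limsup|\Omega(t)|\le\frac43\pi R(t)^3$.*

The proof follows small cubes of invaders. Fix $0<\eta<1/10$. Choose $L$ large in terms of $\eta$ and $S$, and then take $nr^2$ small. Put
$$b=\sqrt L\ge\max(1,\operatorname{diam}S),\qquad \Theta=\frac{(1-\eta)L^3r}{\sigma v}.$$
The *packet* at $z$ is the cube $z+rQ_L$. A defender is *near* $z$ if its position lies in $z+rQ_{L+4b}$.

**Lemma 2.** *Let $z:[0,T]\to\mathbb R^3$ have speed at most $1-\eta$, where $T\ge\sqrt r$. Suppose that in every subinterval of length at most $\sqrt r$, the time spent near $z(t)$, summed over the defenders, is at most $\Theta$. Then some invader stays in the packet at $z(t)$ throughout $[0,T]$ and is never detected.*

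*Proof.* A *visit* is a maximal time interval during which one defender is near $z(t)$, and in which its sensor touches the packet at least once. A visit lasts at most $\Theta<T$, so it is not all of $[0,T]$. The defender therefore crosses a margin of width $br$ during the visit, which takes time at least $br/(v+1)$. Hence an interval of length $\sqrt r$ contains at most
$$m=\lceil 2L^3/(\sigma b)\rceil=O(L^{5/2})$$
visits.

Group the visits into *episodes*, separated by gaps longer than $g=2Lr/\eta$ in which no visit takes place. If an episode had more than $m$ visits, its first $m+1$ would lie in an interval of length at most $(m+1)(\Theta+g)=O(r)<\sqrt r$. This is impossible. So an episode has at most $m$ visits and lasts less than $\sqrt r$. Its visits have total duration at most $\Theta$.

View one episode in the frame of the packet, dividing lengths by $r$ and times by $r/(v+1)$. Its visits become unit-speed motions of $S$, of total duration at most
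$$(1-\eta)(1+1/v)L^3/\sigma .$$

We join these motions into one. Their at most $2m$ end placements lie in a cube of side $O(L)$. A closed tour through them, rotations included, takes time $O(Lm^{2/3}+m)=O(L^{8/3})$. To see this, divide the cube into about $m$ equal cells and traverse the cells in order. The tour and the visits form a connected multigraph in which every vertex has degree three. Doubling alternate edges of the tour makes it Eulerian.

Motions are reversible, so an Euler circuit is a single unit-speed motion containing every visit. Its duration is less than $\tau(L)$ when $L$ and $v$ are large. Some point of the packet is therefore untouched throughout the episode.

The invader stays at such a point during each episode. During a gap it moves to the point chosen for the next episode. This requires relative speed at most $\sqrt3Lr/g<\eta$. ∎

*Proof of Theorem 1.* We record the least recent exposure with which a packet can reach each point. Let $c=1-\eta$ and $\lambda=r^{-1/4}$. Define $w_k(x)$ to be $(1+\eta)/\Theta$ times the total time that the defenders' positions spend in $x+rQ_{L+6b}$ during $[kr,(k+1)r]$. For large $L$,
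$$\int w_k=rM\,\frac{1+\eta}{1-\eta}\Bigl(1+\frac{6b}L\Bigr)^3\le rM_\eta,\qquad M_\eta=(1+3\eta)M.$$
Let $f_0$ be the indicator function of $K_0+rQ_L$, and set
$$f_k^-(x)=\inf_{|y-x|<cr}f_k(y),\qquad f_{k+1}=\Phi(f_k^-+w_k),\qquad
\Phi(q)=\begin{cases}(1-\lambda r)q,&q<1,\\ 1,&q\ge1.\end{cases}$$
These functions are measurable, have bounded support, and take values in $[0,1]$. We claim that for $kr\ge\sqrt r$,
$$f_k(x)<1\ \Longrightarrow\ x+rQ_L\not\subset\Omega(kr). \tag{4}$$

Suppose $f_k(x)<1$. Tracing back near-minimizers gives points $x_0,\dots,x_k=x$, with steps shorter than $cr$ and with $f_0(x_0)=0$. It also gives numbers
$$q_0=0,\qquad q_{j+1}=(1-\lambda r)\bigl(q_j+w_j(x_{j+1})\bigr)<1.$$
Over any block of at most $r^{-1/2}+2$ consecutive steps, the sum of the $w_j(x_{j+1})$ is then at most
$$(1-\lambda r)^{-r^{-1/2}-2}\le1+\eta,$$
because $\lambda\sqrt r\to0$. Thus the polygonal path through the $x_j$ satisfies the hypothesis of Lemma 2. Its initial packet misses $K_0$, and (4) follows.

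Write
$$F_k=\int f_k,\qquad G_k=\int_{\{f_k<1\}}f_k,\qquad D_k=\int(f_k-f_k^-).$$
The definition of $\Phi$ gives
$$F_{k+1}+\lambda rG_{k+1}\le F_k-D_k+rM_\eta. \tag{5}$$
For $0<s<1$, let $E_s=\{f_k\ge s\}$ and $E_s^-=\{x:\operatorname{dist}(x,E_s^c)\ge cr\}$. Since $E_s^-=\{f_k^-\ge s\}$,
$$D_k=\int_0^1|E_s\setminus E_s^-|\,ds. \tag{6}$$

*(a)* Choose a diffeomorphism $\psi$ of $\mathbb R^3$, with Lipschitz constant at most $1+\eta$, such that $K'=\psi^{-1}(K)$ lies in the interior of $K$. A dilation serves for convex $K$. For smooth $K$, use a short flow along an extension of the outward normal.

Suppose that $K$ is defended. Summing (5) shows that $D_k\le r(M_\eta+\eta)$ for arbitrarily large $k$. Fix such a $k$. By (6), some level $s$ has $|E_s\setminus E_s^-|\le D_k$. The function
$$u=\min\{1,\operatorname{dist}(\cdot,E_s^c)/(cr)\}$$
has compact support and satisfies $\int|\nabla u|\le(M_\eta+\eta)/c$. By (4), it equals $1$ on a neighborhood of $K'$ when $r$ is small.

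Mollify $u$, and apply the coarea formula and Sard's theorem. This gives a smooth surface enclosing $K'$, of area at most $(M_\eta+\eta)/c$. Its image under $\psi$ encloses $K$, so
$$A(K)\le(1+\eta)^2(M_\eta+\eta)/c.$$
For small $\eta$ this contradicts (2).

*(b)* By (5), $F_k$ is bounded on bounded time intervals. Put $I=(36\pi)^{1/3}$. The Brunn–Minkowski inequality gives
$$|E_s^-|^{1/3}\le\bigl(|E_s|^{1/3}-(4\pi/3)^{1/3}cr\bigr)_+ .$$
The resulting lower bound on $|E_s\setminus E_s^-|$ increases with $|E_s|$, and $|E_s|\ge F_k-G_k$. Hence
$$D_k\ge crI(F_k-G_k)^{2/3}-O(r^2)\ge crI\bigl(F_k^{2/3}-G_k^{2/3}\bigr)-O(r^2).$$
Also $IG^{2/3}\le\lambda G+I^3\lambda^{-2}$ for all $G\ge0$. With $Y_k=F_k+\lambda rG_k=F_k+o(1)$, inequality (5) becomes
$$Y_{k+1}\le Y_k+r\bigl(M_\eta-cIY_k^{2/3}+o(1)\bigr).$$
The expression in parentheses decreases in $Y_k$, and $Y_0\to|K_0|$. By comparison, $Y_k\le W_\eta(kr)+o(1)$, where
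$$\dot W_\eta=M_\eta-cIW_\eta^{2/3},\qquad W_\eta(0)=|K_0|.$$

Choose $k$ with $2Lr\le t-kr\le3Lr$. Suppose $x\in\Omega(t)$ and $f_k(x)<1$. By (4), an undetected invader is within $Lr$ of $x$ at time $kr$. It can fly to $x$ and wait, so some sensor must come within $Lr$ of $x$ during $[kr,t]$. Such points fill a volume $O(nr^3(v+1))=O(r)$.

Therefore $|\Omega(t)|\le F_k+O(r)\le W_\eta(t)+o(1)$. As $\eta\to0$, $W_\eta(t)$ tends to $\frac43\pi R(t)^3$. ∎

## IV. Shield Defense Sweep Process

The protocol covers a surface with thin overlapping blocks and sweeps each block periodically. The definition of $\sigma$ concerns motionless points, so we first need sweeps that tolerate a small movement of the invader.

**Lemma 3.** *For every $\eta>0$ and all large $L$, there are $\delta>0$ and a unit-speed motion of $S$ of duration at most $(1+\eta)L^3/\sigma$ with the following properties. It starts and ends within a bounded distance of $Q_L$. It detects every invader that stays within $\delta$ of a fixed point of $Q_L$.*

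The proof is in Appendix A.

**Lemma 4.** *Let $\Sigma$ be a smooth closed surface. Let $\Sigma_t=\alpha(t)\Sigma$, where $\frac12\le\alpha(t)\le1$ and each point $\alpha(t)x$, $x\in\Sigma$, has speed at most $\beta$. Suppose*
$$M>(V_T+\beta)\operatorname{area}(\Sigma).$$
*Then for small $nr^2$ there are a protocol and a time $P=O(r)$ such that every invader touching $\Sigma_t$ at a time $t\ge P$ is detected by time $t+P$.*

*Proof.* Choose $\eta$ so that
$$(1+\beta)(1+\eta)^5\operatorname{area}(\Sigma)<(1-\eta)M.$$
Choose $\Lambda$ with $(1+20/\Lambda)^3\le1+\eta$, and then choose $L$ large. Put $H=Lr$.

*Blocks.* A cubic grid of side $\Lambda H$ cuts $\Sigma$ into $O((\Lambda H)^{-2})$ patches $\Pi$. Let $\Pi^+$ be the part of $\Sigma$ within $10H$ of $\Pi$. Averaging over translates of the grid, we may assume
$$\sum_\Pi\operatorname{area}(\Pi^+)\le(1+\eta)\operatorname{area}(\Sigma).$$

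For each $\alpha\in[\frac12,1]$, the $(1-\eta)H/2$-neighborhood of $\alpha\Pi$ is covered by at most $\operatorname{area}(\Pi^+)/H^2$ cubes of side $H$. Indeed, $\alpha\Pi^+$ is a graph of height $O(r^2)$ over a tangent plane. Take one layer of cubes centered on that plane, and keep those that meet the neighborhood. Their square sections lie within $2H$ of the projection of $\alpha\Pi$, and hence inside the projection of $\alpha\Pi^+$.

To *service* $\Pi$ at time $t$ is to sweep these cubes in succession by Lemma 3, with $\alpha=\alpha(t)$. One service lasts $O(r/v)$.

*Schedule.* Sweeping one cube takes time at most $(1+\eta)L^3r/(\sigma v)$. Moving between two cubes of a patch takes time $O(\Lambda H/v)$. All patches lie along a curve of length $O(1/(\Lambda H))$. Both kinds of travel are thus a fraction $O(\Lambda/L^2)$ of the sweeping time. For large $L$, servicing every patch and traversing the curve twice takes total time at most
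$$(1+\eta)^4\,\frac{H\operatorname{area}(\Sigma)}{\sigma r^2v}=(1+\eta)^4\,\frac{nH\operatorname{area}(\Sigma)}{M}.$$

Cut the curve into $n$ arcs whose workloads are equal up to the duration of a service, which is $o(H)$. Each defender services its arc, returns, and repeats. Following the dilation uses a vanishing fraction of its speed. Every patch can therefore be serviced at regular intervals of
$$P=(1+\eta)^5H\operatorname{area}(\Sigma)/M.$$

*Detection.* Suppose an invader is at $\alpha(t_*)x$ at a time $t_*\ge P$, with $x\in\Pi$. Some service of $\Pi$ starts at a time $t$ with $|t-t_*|\le P/2$. At that time the invader is within
$$(1+\beta)P/2<(1-\eta)H/2$$
of $\alpha(t)\Pi$, so it lies in one of the cubes. During the service it moves by $O(r/v)<\delta r$, and so it is detected. ∎

### A. The Defense Task and Critical Speed Analysis

**Theorem 2.** *For every flat or solid convex sensor $S$ and every region $K$, as $nr^2\to0$,*
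$$V_c(K)=(1+o(1))\,\frac{V_TA(K)}{n\sigma(S)r^2}. \tag{7}$$

*Proof.* The lower bound is Theorem 1(a). For the upper bound, let $M>A(K)$. Choose a smooth bounded open set $U\supset K$ with $\operatorname{area}(\partial U)<M$, and let $K_0$ be a compact neighborhood of $\overline U$. Apply Lemma 4 to $\partial U$ with $\beta=0$. For small $r$, an invader needs more than time $P$ to reach $\partial U$, and more than time $P$ to continue to $K$. It is therefore detected before reaching $K$. ∎

### B. The Maximal Expansion Task

**Theorem 3.** *Let $K_0$ be a ball of radius $R_0$, where*
$$R_0<R_{\max}=\sqrt{\frac{n\sigma r^2V_s}{4\pi V_T}}.$$
*The following hold in the fast limit.*

*(a) No fixed region of volume greater than $\frac43\pi R_{\max}^3$ is defendable, while every fixed ball of radius less than $R_{\max}$ is.*

*(b) For $R_0<R_1<R_{\max}$, the least time in which the protected region can be made to contain the concentric ball of radius $R_1$ converges to*
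$$T=\frac{R_{\max}}{V_T}\left(\operatorname{artanh}\frac{R_1}{R_{\max}}-\operatorname{artanh}\frac{R_0}{R_{\max}}\right)-\frac{R_1-R_0}{V_T}. \tag{8}$$

*Proof.* Part (a) follows from Theorem 2 and the isoperimetric inequality.

The time (8) is the time at which the solution of (3) reaches $R_1$. The estimate in Theorem 1(b) is uniform on compact subintervals of $(0,\infty)$. Near $t=0$, the protected volume exceeds $|K_0|$ by at most the swept volume, which is $O(t)+o(1)$. Hence no protocol is asymptotically faster than (8).

For the converse, fix a small $\gamma>0$ and a bounded time interval. Take a fine Euler polygon $\rho(t)$ for (3), with $M$ and $R_0$ slightly decreased. We may arrange that $\rho(0)<R_0$, that $\rho\ge R-\gamma$, and that its slope $\beta_j\ge0$ on each of its $N$ pieces $[t_j,t_{j+1}]$ satisfies
$$4\pi\rho(t_{j+1})^2(1+\beta_j)<M.$$
On piece $j$, apply Lemma 4 to the sphere of radius $\rho(t)-j\gamma/N$.

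Between pieces the defenders take up new positions, which interrupts the shield for a time $O(1/v+r)=o(1)$. In that time no invader can cross the gap $\gamma/N$ between consecutive spheres. By induction on $j$, every undetected invader stays outside radius $R(t)-2\gamma-o(1)$. Now let $\gamma\to0$. ∎

## V. Comparative Analysis Between Sensor Shapes

Define the *nominal cross-section* to be $a=\operatorname{area}(S)$ for a flat sensor, and $a=\pi$ for the unit ball. In a unit-speed motion $S(t)$, write $T[s,t]$ for the set swept during $[s,t]$. Then
$$|T[s,t]\setminus S(s)|\le a(t-s). \tag{9}$$
For flat sensors this follows from the area formula, since the Jacobian is the absolute normal velocity. For balls it follows by polygonal approximation of the center's path.

Thus $\sigma\le a$. The spatial counterpart of the bound in [1] is the *volume bound*
$$V_{LB}=\frac{V_TA(K)}{nar^2},$$
and Theorem 2 gives $V_c/V_{LB}\to a/\sigma$.

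For flat $S$, let $\vartheta(S)$ be the least density of a covering of the plane by congruent copies of $S$. Reflected copies are allowed in coverings and tilings, since a sensor can be turned over.

**Theorem 4.** *For every flat convex sensor $S$ and every region,*
$$1\le\lim_{nr^2\to0}\frac{V_c}{V_{LB}}\le\vartheta(S).$$
*The limit equals $1$ if and only if congruent copies of $S$ tile the plane.*

Every triangle and every convex quadrilateral therefore attains the volume bound, as does the regular hexagon. A convex tile must be a polygon with at most six sides [12], so disks, ellipses and convex circular sectors do not. The loss is always below $23\%$, because $\vartheta(S)<1.2282$ for every planar convex body [13].

**Theorem 5.** *For spherical sensors and every region,*
$$1<\lim_{nr^2\to0}\frac{V_c}{V_{LB}}\le\frac{2\pi}{\sqrt{27}}.$$

Both proofs use the following consequence of $\sigma=a$, proved in Appendix B.

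**Lemma 5.** *Let $S$ be flat or the unit ball, and suppose $\sigma=a$. Then there is a countable, totally ordered family of unit-speed motions $S_j(t)$, $t\in\mathbb R$, with swept sets $T_j[s,t]$, such that:*

*(i) The placements $S_j(t)$ cover $\mathbb R^3$. Those meeting a given bounded set come from finitely many bounded time intervals.*

*(ii) For $s<t$, the set $T_j[s,t]\setminus S_j(s)$ has volume $a(t-s)$. It meets $T_i[p,q]$ in a null set whenever $i<j$, or $i=j$ and $q\le s$.*

*Proof of Theorem 4.* Cover a face of $Q_L$ by $(\vartheta(S)+o(1))L^2/a$ copies of $S$, and sweep the perpendicular lane through each. Changing lanes takes total time $o(L^3)$. Hence $a/\sigma\le\vartheta(S)$, and tiles have $\sigma=a$.

Conversely, suppose $\sigma=a$ and apply Lemma 5. Each motion satisfies (9) with equality. At almost every time, the normal velocity therefore has absolute value $1$ almost everywhere on the sensor. It is an affine function on the sensor, so it is constant. The speed limit then leaves no tangential velocity. Thus the sensor translates along its normal, and equality in (9) rules out a reversal.

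Each motion consequently sweeps an infinite right prism over a copy of $S$. By (i) and (ii), these prisms form a locally finite tiling of space.

Call two prisms *adjacent* if their intersection is two-dimensional. A generic path in space passes only between adjacent prisms. So if all adjacent prisms are parallel, then all prisms are parallel, and a perpendicular section is a tiling by $S$.

Otherwise, let $X$ and $Y$ be adjacent prisms with different directions $e$ and $e'$. By convexity their contact lies in a plane $\Gamma$ that separates them, say with $X$ below and $Y$ above. The faces $X\cap\Gamma$ and $Y\cap\Gamma$ are infinite strips in directions $e$ and $e'$.

The strip $X\cap\Gamma$ is covered by strip faces of prisms lying above $\Gamma$. Each of these strips is parallel to $e'$. Otherwise it would cross $Y\cap\Gamma$, and its prism would overlap $Y$. Every line of $\Gamma$ in direction $e'$ meets $X\cap\Gamma$, so these strips cover all of $\Gamma$. In particular, no prism crosses $\Gamma$. Call a plane arising in this way a *fault*.

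Any other fault is crossed by neither $X$ nor $Y$. It is therefore parallel to both $e$ and $e'$, and hence to $\Gamma$. Distinct faults have a prism between them, so their distance is at least the minimal width of $S$ in its plane.

It follows that $\Gamma$ bounds a slab or half-space that is tiled by prisms and has no fault in its interior. The prisms in it are all parallel. A perpendicular section is a tiling of a strip or half-plane by $S$, and reflections extend it to the plane. ∎

*Proof of Theorem 5.* Lanes in the hexagonal covering pattern give the upper bound. Suppose that $\sigma=\pi$. Apply Lemma 5, and let $c_j(t)$ be the center of $S_j(t)$.

First we show that overlapping balls are close in time. Suppose $S_i(p)$ and $S_j(q)$ have a common interior point, with $(i,p)$ earlier than $(j,q)$. Let $s<q$ be any time such that $(j,s)$ is not earlier than $(i,p)$. By (ii), the overlap lies in $S_j(s)$ up to a null set. All these intermediate balls meet $S_j(q)$, so $T_j[s,q]$ lies in a ball of radius $3$. By (ii) again, $\pi(q-s)\le36\pi$. Therefore
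$$i=j\quad\text{and}\quad q-p\le36. \tag{10}$$
Each $c_j$ is also injective. If $c_j(p)=c_j(q)$, the same containment makes $c_j$ constant on $[p,q]$, contrary to (ii).

Next, each set
$$Z_{ij}=\{(p,q):|c_i(p)-c_j(q)|=2\}$$
has planar measure zero. Otherwise, Fubini's theorem gives distinct $q_1,q_2,q_3$ such that $c_i(p)$ is at distance $2$ from all three points $c_j(q_l)$ for a set of $p$ of positive measure. Three distinct spheres of equal radius have at most two common points, which contradicts injectivity.

The points at which two of the balls are tangent are the images of the sets $Z_{ij}$ under the Lipschitz maps $(p,q)\mapsto\frac12(c_i(p)+c_j(q))$. They therefore form a set of zero area.

Now consider the tube $T=T_j[0,m]$, whose volume is at least $\pi m$. Let $x\in\partial T$ be at distance more than $40$ from both $c_j(0)$ and $c_j(m)$. Then $x\in S_j(q)$ for some $q\in(39,m-39)$. Points outside $T$ approach $x$, so by (i), $x$ also lies in a ball $S_i(p)$ with $i\ne j$ or $p\notin(0,m)$. By (10), these two balls are tangent at $x$.

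Thus, apart from a set of zero area, $\partial T$ lies in two balls of radius $40$. A compact set and its boundary have the same planar projections, so each coordinate projection of $T$ has area at most $3200\pi$. The Loomis–Whitney inequality bounds $|T|^2$ by the product of these three areas. This contradicts $|T|\ge\pi m$ for large $m$. ∎

When the sensors do not rotate, the loss can be identified exactly. Let $\vartheta_T(S)$ be the least density of a covering of the plane by translates of $S$.

**Theorem 6.** *Suppose the sensors are flat and convex, and all keep one common fixed attitude. Then Theorems 1–3 hold with*
$$\sigma=\operatorname{area}(S)/\vartheta_T(S).$$
*For disks of radius $r$ this gives, as $nr^2\to0$,*
$$V_c(K)=(1+o(1))\,\frac{2V_TA(K)}{3\sqrt3\,nr^2}.$$

*Proof.* Define $\tau(L)$ using translations only. The earlier proofs remain valid, except that Lemma 4 sweeps cubes of arbitrary orientation. A large rotated cube can be covered by smaller axis-parallel cubes, themselves large, with arbitrarily small relative excess volume and travel. So Lemma 3 holds for every orientation.

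Take the sensor to be horizontal. Vertical lanes give $\sigma\ge a/\vartheta_T(S)$. Conversely, each horizontal section of $Q_L$ must be covered by the placements at that height. The sensor must therefore be at each height at least $(\vartheta_T(S)-o(1))L^2/a$ times. Integrating over heights bounds its total vertical travel, and hence $\tau(L)$, from below by $(\vartheta_T(S)-o(1))L^3/a$.

For disks, $\vartheta_T=2\pi/\sqrt{27}$ by Kershner's theorem [14]. ∎

## VI. Conclusions and Future Research Directions

For fast defenders with small convex sensors, the critical speed, maximal protected volume and optimal expansion time are governed by the single rate $n\sigma r^2V_s$. A periodic shield attains this rate with any number of defenders, and no other form of cooperation improves its leading term. Sensor shape does affect that term: a flat convex sensor is fully efficient exactly when it tiles the plane, and a spherical sensor never is.

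The strict inequalities in Theorems 4 and 5 come from compactness and give no numerical gap. We have not determined $\sigma$ for the ball or for freely rotating flat sensors that do not tile. For the unit ball we have proved $3\sqrt3/2\le\sigma<\pi$, and equality on the left is a natural conjecture. Bounded speed ratios, nonconvex sensors and obstacles also remain to be treated.

## Appendix A

This appendix proves Lemma 3. Take $\kappa<1$ close to $1$. By Lemma 1 and scaling, $\kappa S$ can sweep $Q_L$ at unit speed in time $(1+o(1))L^3/(\kappa^2\sigma)$. We may assume that it touches $Q_L$ at both ends of the motion.

Carry $S$ along with $\kappa S$. The velocity field is affine, so points of $S$ have speed at most $2/\kappa-1$. Slow the motion by this factor. For $\kappa$ close to $1$ and $L$ large, its duration is at most $(1+\eta/2)L^3/\sigma$.

Let $\delta_0>0$ be the distance from $\kappa S$ to the relative boundary of $S$. If $S$ is solid, any $\delta<\delta_0$ proves the lemma.

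Suppose $S$ is flat. Let $h_x(t)=\nu(t)\cdot x-d(t)$ be the signed distance of $x$ from the sensor's plane. The functions $\nu$ and $d$ are Lipschitz. Divide the motion into $m$ equal steps. Let $e_k$ be the largest deviation of $h_x$ from its linear interpolant on step $k$, over all $x\in Q_L$. Averages of $(\dot\nu,\dot d)$ over the steps converge to $(\dot\nu,\dot d)$ in $L^1$, so $\sum_ke_k\to0$ as $m\to\infty$.

At both ends of step $k$, insert a normal translation out to $+(e_k+2\delta)$, across to $-(e_k+2\delta)$, and back. The added time is $8\sum_k(e_k+2\delta)$. Take $m$ large and then $\delta<\delta_0/2$ small, so that this is at most $\eta L^3/(2\sigma)$. We may also assume that the in-plane coordinates of each $x\in Q_L$, measured in the sensor's frame, change by less than $\delta_0/2$ in one step.

Each $x\in Q_L$ lies in the moving copy of $\kappa S$ during some step $k$. The smaller endpoint value of $h_x$ on that step is then at most $e_k$, and the larger is at least $-e_k$. During the extended step, $h_x$ therefore takes a value at least $2\delta$ and a value at most $-2\delta$.

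An invader staying within $\delta$ of $x$ must cross the sensor's plane during this extended step. Its in-plane coordinates lie in $S$ throughout, so it is detected. ∎

## Appendix B

This appendix proves Lemma 5. For $L\to\infty$, take unit-speed motions that sweep $Q_L$ in time $L^3/a+o(L^3)$. Let $c(t)$ be the sensor's position, and let $V(t)$ be the volume swept up to time $t$. By (9), the *waste*
$$d\omega=a\,dt-dV$$
is a nonnegative measure. Its total mass is $o(L^3)$.

For $x\in Q_{L/2}$, consider
$$\int e^{-|x-c(t)|}\,dt\qquad\text{and}\qquad\int e^{-|x-c(t)|}\,d\omega(t).$$
Averaged over $x$, the first is bounded and the second tends to zero. By Markov's inequality we can choose points $x_L$ at which the first is bounded and the second tends to zero. We can also require that their distances from both ends of the motion tend to infinity. Translate $x_L$ to the origin.

Cut time into unit intervals. Each bounded set is now met during a bounded number of them, and the waste on those intervals tends to zero. Enumerate the intervals by their distance from the origin. By the Arzelà–Ascoli theorem and a diagonal argument, pass to a subsequence along which:

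- the motion on each enumerated interval converges uniformly;
- the difference between any two starting times is eventually constant or tends to $\pm\infty$.

Intervals with bounded time differences join into motions defined on all of $\mathbb R$. The signs of the unbounded differences order these motions. Covering and local finiteness pass to the limit, which gives (i).

For (ii), let $T_j^L[s,t]$ be the set approximating $T_j[s,t]$. Since the waste tends to zero, the part of $T_j^L[s,t]$ not swept by the start of that interval has volume $a(t-s)-o(1)$. With (9) applied to the limit motion, this gives
$$|T_j^L[s,t]|\ge|S|+a(t-s)-o(1)\ge|T_j[s,t]|-o(1),$$
where $|S|=0$ for flat sensors.

The approximating sets also lie in shrinking neighborhoods of the compact set $T_j[s,t]$. Their indicator functions therefore converge in $L^1$. Both the volume identity and the disjointness from earlier swept sets pass to the limit. ∎
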